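\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\KL}[2]{\mathbb{D}_{\mathrm{KL}}[#1\,\|\,#2]}
\newcommand{\Da}[2]{\mathbb{D}_{\alpha}[#1\,\|\,#2]}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Maximin Robust Design from the Tempered Bayes Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main result of \citet{abdulsamad2026}: against an adversary who pays a Kullback--Leibler penalty, the worst-case expected information gain is Sibson's $\alpha$-mutual information, and the worst-case posterior is the $\alpha$-tilted posterior. The proof uses one pointwise identity, Bayes' rule for the tempered likelihood. Integrating the identity solves Sibson's minimization problem, and integrating its logarithm solves the adversary's. No variational formula, chain rule, exchange of infima, or Lagrange multiplier is needed. We also simplify the proof of the accompanying PAC-Bayes bound, which improves its constants and removes its condition on the inner sample size.
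\end{abstract}

\section{Introduction}

When measurements are expensive, it pays to decide carefully which ones to take. Bayesian experimental design ranks candidate experiments by how much they are expected to reveal about an unknown parameter \citep{lindley1956,chaloner1995}. The ranking relies on a model twice, to predict the data and to interpret them, so an error in the model can spoil both steps.

\citet{abdulsamad2026} guard against such errors by letting an adversary perturb the joint law of parameter and outcome. Their central result, Proposition~1 of that paper, evaluates the adversary's penalized problem in closed form as Sibson's $\alpha$-mutual information. They derive it by the calculus of variations. A shorter derivation can be assembled from results in information theory \citep{shayevitz2010,vanerven2014,esposito2025}, but it has the same architecture: introduce an auxiliary marginal, exchange two minimizations, and solve them in turn.

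We show that this architecture is unnecessary. Both objectives in the result see the model only through one geometric mean of densities. Up to a constant factor, that mean does not change when the prior is replaced by the tilted posterior and the nominal joint law by the tilted joint law. After this replacement, each objective is the same constant plus divergences that visibly vanish at the claimed minimizer.

Section~\ref{sec:background} fixes notation. Section~\ref{sec:robust} states the main result and its consequences for the game, and Section~\ref{sec:pac} treats the PAC-Bayes bound. Section~\ref{sec:related} compares our argument with earlier ones, and Section~\ref{sec:discussion} concludes. Complete proofs are in the appendix.

\section{Background}
\label{sec:background}

An experiment with design $\xi\in\Xi$ produces an outcome $x\in\mathcal X$ that depends on a parameter $\theta\in\Theta$. Densities are probability densities with respect to fixed $\sigma$-finite measures on $\Theta$ and $\mathcal X$, or their product. They are jointly measurable in all arguments and are identified when equal almost everywhere. The prior is $\mu(\theta)$, the likelihood is $p(x\mid\theta,\xi)$, and the bare symbol $p$ denotes the nominal joint density $\mu(\theta)\,p(x\mid\theta,\xi)$. The outcome marginal of a joint density $q$ is $q_X$. We suppress $\xi$ when it is fixed.

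\paragraph{Divergences.} For densities $a,b$ and $\alpha\in(0,1)$, the Kullback--Leibler and R\'enyi divergences are
\[
  \KL{a}{b}:=\int a\log\frac ab,
  \qquad
  \Da{a}{b}:=\frac1{\alpha-1}\log\int a^\alpha b^{1-\alpha}.
\]
The first integrand is $0$ where $a=0$ and $+\infty$ where $a>0=b$. Both divergences lie in $[0,\infty]$ and vanish exactly when $a=b$. This follows by integrating $a\log(a/b)\ge a-b$ and $a^\alpha b^{1-\alpha}\le\alpha a+(1-\alpha)b$, which are strict where $a\ne b$. The main proof uses no other result about divergences.

\paragraph{Tempered Updates.} Raising the likelihood to the power $\alpha$ produces the objects that appear in the main result.

\begin{definition}[Tilted model]
\label{def:tilted}
Let $m_\alpha(x):=\int\mu(\theta)\,p(x\mid\theta)^\alpha\dd\theta$ and $Z_\alpha:=\int m_\alpha(x)^{1/\alpha}\dd x$. The tilted posterior, marginal, and joint densities are
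\[
  r(\theta\mid x):=\frac{\mu(\theta)\,p(x\mid\theta)^\alpha}{m_\alpha(x)},
  \qquad
  p_\alpha(x):=\frac{m_\alpha(x)^{1/\alpha}}{Z_\alpha},
  \qquad
  q^\star(\theta,x):=r(\theta\mid x)\,p_\alpha(x).
\]
\end{definition}

These exist for every model. Jensen's inequality gives $m_\alpha^{1/\alpha}\le p_X$, so $Z_\alpha\le1$ and $m_\alpha$ is finite almost everywhere. Also $Z_\alpha>0$, since otherwise $p$ would vanish almost everywhere. Where $m_\alpha(x)\in\{0,\infty\}$ we set $r(\cdot\mid x):=\mu$. The tempered Bayes rule $\mu(\theta)\,p(x\mid\theta)^\alpha=r(\theta\mid x)\,m_\alpha(x)$ then holds almost everywhere.

\section{Robust Experimental Design}
\label{sec:robust}

\paragraph{The Maximin Game.} In the game of \citet{abdulsamad2026}, the experimenter draws a design from a policy $\pi$, and nature chooses a joint density $q(\theta,x\mid\xi)$. The payoff at $\xi$ is the expected gain in logarithmic score of nature's posterior over the experimenter's prior,
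\[
  U(\xi,q):=\KL{q}{\mu\,q_X}.
\]
Given a budget $\rho>0$, nature is confined to the set $\mathcal Q_\rho(\pi):=\{q:\E_\pi\,\KL{q}{p}\le\rho\}$. Charging a price $\beta>0$ per unit of budget leads to the regularized utility
\begin{equation}
  \label{eq:J}
  \mathcal J_\beta(\xi):=\inf_q\big\{U(\xi,q)+\beta\,\KL{q}{p}\big\},
\end{equation}
where $q$ ranges over all densities on $\Theta\times\mathcal X$.

\paragraph{Robust Expected Information Gain.} The following is Proposition~1 of \citet{abdulsamad2026}, with uniqueness of the minimizers added. It requires no positivity or moment assumption.

\begin{proposition}[Robust expected information gain]
\label{prop:main}
Let $\xi\in\Xi$, $\beta>0$, and $\alpha:=\beta/(1+\beta)$. With $\nu$ ranging over the densities on $\mathcal X$,
\begin{equation}
  \label{eq:main}
  \mathcal J_\beta(\xi)=\inf_\nu\,\Da{p}{\mu\,\nu}=\Da{p}{\mu\,p_\alpha}=-\beta\log Z_\alpha.
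\end{equation}
The unique minimizers are $q=q^\star$ in \eqref{eq:J} and $\nu=p_\alpha$ in \eqref{eq:main}.
\end{proposition}

The common value is Sibson's $\alpha$-mutual information, which we denote by $I^S_\alpha(\xi)$. The proof writes the tempered Bayes rule in the form
\begin{equation}
  \label{eq:key}
  p^\alpha\,(\mu\,\nu)^{1-\alpha}=Z_\alpha^\alpha\,(q^\star)^\alpha\,(r\,\nu)^{1-\alpha}.
\end{equation}
This identity trades the pair $(p,\mu)$ for the pair $(q^\star,r)$, at the same cost $-\beta\log Z_\alpha$ in both problems. For the new pair there is nothing to optimize: the reference forecast $r$ is already the posterior of $q^\star$, so nature holds the gain to zero without perturbing anything.

The same identity gives the description of nature's best response in Corollary~1 of \citet{abdulsamad2026}.

\begin{corollary}[Worst-case generative process]
\label{cor:process}
The minimizer of \eqref{eq:J} satisfies $q^\star\propto p^\alpha(\mu\,p_\alpha)^{1-\alpha}$. Its outcome marginal is $p_\alpha$, and its posterior is proportional to $\mu(\theta)\,p(x\mid\theta,\xi)^\alpha$.
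\end{corollary}

\paragraph{From Price to Budget.} \citet[Lemma~1]{abdulsamad2026} connect \eqref{eq:J} to the constrained game by invoking strong duality. That step plays no part in Proposition~\ref{prop:main}. For completeness we prove it as well, by mixing the minimizers at two nearby prices.

\begin{corollary}[Worst-case value of a policy]
\label{cor:budget}
For every policy $\pi$ and every $\rho>0$, as an equality in $[0,\infty]$,
\[
  \inf_{q\in\mathcal Q_\rho(\pi)}\E_\pi[U(\xi,q)]
  =\sup_{\beta>0}\Big\{\E_\pi\big[I^S_{\beta/(1+\beta)}(\xi)\big]-\beta\rho\Big\}.
\]
\end{corollary}

\section{PAC-Bayesian Design Policies}
\label{sec:pac}

The second contribution of \citet{abdulsamad2026} is a guarantee for policies chosen from Monte Carlo estimates of $I^S_\alpha$. Put $w(x,\theta,\xi):=p(x\mid\theta,\xi)/p_X(x\mid\xi)$ and $f(y):=-\beta\log y$. Then $I^S_\alpha=f(Z_\alpha)$ and $Z_\alpha=\E_{p_X}[(\E_\mu[w^\alpha])^{1/\alpha}]$. Their nested estimator is
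\[
  \tilde I^S_\alpha(\xi):=f(\tilde Z_\alpha),
  \qquad
  \tilde Z_\alpha:=\frac1N\sum_{i=1}^N\Big(\frac1M\sum_{j=1}^M w(x_i,\theta_{ij},\xi)^\alpha\Big)^{1/\alpha},
\]
where, for each design, the samples $x_i\sim p_X$ and $\theta_{ij}\sim\mu$ are independent. As in their proof, $w$ is evaluated exactly. We take the estimator to be jointly measurable in the design and the simulation randomness, and we need only the following part of their Assumption~2.

\begin{assumption}[Boundedness]
\label{asm:bounded}
There are constants with $0<c_w\le w^\alpha\le C_w$ and $C_w^{1/\alpha}\le C_h$, and $f$ is $L_f$-Lipschitz on $[c_w^{1/\alpha},C_h]$.
\end{assumption}

\begin{proposition}[PAC-Bayes lower bound]
\label{prop:pac}
Fix a policy $\pi_0$, $\delta\in(0,1)$, $\lambda>0$, and any $N,M\ge1$. Under Assumption~\ref{asm:bounded}, with probability at least $1-\delta$, every policy $\pi$ satisfies
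\[
  \E_\pi[I^S_\alpha(\xi)]\ge\E_\pi[\tilde I^S_\alpha(\xi)]
  -\frac{\lambda L_f^2C_h^2}{8N}-\frac{\KL{\pi}{\pi_0}+\log(2/\delta)}{\lambda}.
\]
\end{proposition}

This implies their Proposition~6, which has $4N$ in place of $8N$, has $2\log(2/\delta)$ in place of $\log(2/\delta)$, and requires $M$ to grow linearly with $N$. Their proof bounds the size of the bias caused by the inner average and then absorbs it into the other terms. We need only its sign. Inner averaging biases $\tilde Z_\alpha$ upward and $f$ is decreasing, so this bias cannot hurt a lower bound.

\section{Related Work}
\label{sec:related}

The closest earlier results come from information theory. The first equality in \eqref{eq:main} is the case $\alpha<1$ of Theorem~5.1 of \citet{esposito2025}, and the remaining equalities are in their Theorem~3.1. For finite alphabets, the first equality already appears in the proof of Theorem~1 of \citet{shayevitz2010}. Following that proof, the shortest earlier route to Proposition~\ref{prop:main} that we know combines three results:
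\begin{enumerate}
  \item[(i)] the variational formula $\KL{q}{\mu\,q_X}=\min_\nu\KL{q}{\mu\,\nu}$;
  \item[(ii)] the variational formula $\Da{p}{b}=\inf_q\{\KL{q}{b}+\beta\,\KL{q}{p}\}$, given for general spaces by \citet[Theorem~30]{vanerven2014};
  \item[(iii)] Sibson's identity, which shows that $p_\alpha$ minimizes $\Da{p}{\mu\,\nu}$ \citep{sibson1969,csiszar1995,verdu2015}.
\end{enumerate}
One inserts (i), exchanges the infima, applies (ii) and (iii), and recovers $q^\star$ by substituting $p_\alpha$ into the optimizer of (ii). \citet{abdulsamad2026} follow this plan too, with Lagrange multipliers and first variations in place of (ii) and (iii). Our proof keeps only the algebra behind (iii). Equation~\eqref{eq:renyi} below is Sibson's identity, and we claim no novelty for it. Our observation is that the logarithm of its integrand already solves nature's problem. This removes (i), (ii), the exchange, and the back-substitution.

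Another route splits $q$ by the chain rule and optimizes twice, first over the conditional law at each outcome and then over the marginal. \citet[Appendix~B]{bunte2014} treat Arimoto's conditional entropy in this way; see also \citet{li2025} for a two-parameter extension of the first equality in \eqref{eq:main}. Applied to Proposition~\ref{prop:main}, this route still needs (iii) as a separate step. Our argument never conditions $q$ and has no nested optimization.

The general devices we use are standard. Absorbing a normalizing constant into a divergence is the usual proof of the Gibbs variational principle, and the mixture in Corollary~\ref{cor:budget} is the time-sharing argument of information theory. Proposition~\ref{prop:pac} follows the PAC-Bayes template of \citet{catoni2007} and \citet{alquier2024}, together with the familiar fact that Jensen's inequality determines the sign of the bias of a convex function of an average.

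Finally, \citet{kerrigan2026} revisit the game studied here and argue that the experimenter should commit to an action rule before nature moves. Their concern is the choice of game, whereas ours is the derivation of its value.

\section{Discussion}
\label{sec:discussion}

The robust information gain, the worst-case joint law, and the tilted belief update all follow from one rewriting of Bayes' rule. The proof also expresses the suboptimality of every competing $q$ as a sum of two divergences, so global optimality and uniqueness need no convexity argument.

The method has limits. It verifies a candidate, which here is supplied by normalizing the tempered likelihood. It also relies on pairing the logarithmic score with a Kullback--Leibler penalty on the whole joint law. If nature had to preserve the prior, for instance, $q^\star$ would in general be infeasible, and the argument would give only a lower bound.

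\appendix

\section{Organization of the Appendix}

\begin{itemize}
  \item Appendices~\ref{app:main} and~\ref{app:process} contain the whole proof of the main result and of the worst-case process.
  \item Appendices~\ref{app:budget} and~\ref{app:pac} prove the two supplementary results, which the main proof does not use.
\end{itemize}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:main}}
\label{app:main}

Note that $\beta=\alpha/(1-\alpha)$. By Definition~\ref{def:tilted}, almost everywhere,
\[
  p^\alpha\mu^{1-\alpha}=r\,m_\alpha=Z_\alpha^\alpha\,r\,p_\alpha^\alpha=Z_\alpha^\alpha\,(q^\star)^\alpha\,r^{1-\alpha}.
\]
Multiplying by $\nu^{1-\alpha}$ gives \eqref{eq:key} for every density $\nu$ on $\mathcal X$. Both $\mu\,\nu$ and $r\,\nu$ are densities on $\Theta\times\mathcal X$.

Apply $g\mapsto\frac1{\alpha-1}\log\int g$ to both sides of \eqref{eq:key}:
\begin{equation}
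  \label{eq:renyi}
  \Da{p}{\mu\,\nu}=-\beta\log Z_\alpha+\Da{q^\star}{r\,\nu}.
\end{equation}
For any joint density $q$, apply $g\mapsto\frac1{1-\alpha}\int q\log(q/g)$ to both sides of \eqref{eq:key} with $\nu=q_X$:
\begin{equation}
  \label{eq:kl}
  \KL{q}{\mu\,q_X}+\beta\,\KL{q}{p}=-\beta\log Z_\alpha+\KL{q}{r\,q_X}+\beta\,\KL{q}{q^\star}.
\end{equation}
Splitting the integrals is valid even when they are infinite, because for any density $a$ the function $q\log(q/a)$ is bounded below by the integrable function $q-a$.

The divergences on the right of \eqref{eq:renyi} and \eqref{eq:kl} are nonnegative. Since $q^\star=r\,p_\alpha$ and $q^\star_X=p_\alpha$, the one in \eqref{eq:renyi} vanishes exactly when $\nu=p_\alpha$, and the two in \eqref{eq:kl} both vanish exactly when $q=q^\star$. Hence both infima equal $-\beta\log Z_\alpha$, with these unique minimizers. \qed

\subsection{Proof of Corollary~\ref{cor:process}}
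\label{app:process}

At $\nu=p_\alpha$, identity \eqref{eq:key} reads $p^\alpha(\mu\,p_\alpha)^{1-\alpha}=Z_\alpha^\alpha\,q^\star$. The marginal and posterior of $q^\star=r\,p_\alpha$ are $p_\alpha$ and $r$ by construction. \qed

\subsection{Proof of Corollary~\ref{cor:budget}}
\label{app:budget}

Write $V(q):=\E_\pi[U(\xi,q)]$ and $B(q):=\E_\pi\,\KL{q}{p}$, and let $S$ be the supremum in the statement. Let $q_\beta$ be the kernel that plays $q^\star$ at price $\beta$ for every design; it is measurable by Tonelli's theorem. Put $b_\beta:=B(q_\beta)$.

Proposition~\ref{prop:main} gives $V(q)+\beta B(q)\ge\E_\pi[\mathcal J_\beta]$, with equality at $q_\beta$. Thus $V(q)\ge S$ whenever $B(q)\le\rho$. For the reverse inequality we may assume $S<\infty$. Then every $\E_\pi[\mathcal J_\beta]$ is finite, and
\begin{equation}
  \label{eq:slack}
  V(q_\beta)\le S+\beta(\rho-b_\beta).
\end{equation}

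First, $b_\beta\to0$ as $\beta\to\infty$. Indeed, two applications of Fatou's lemma give $\liminf_{\alpha\to1}Z_\alpha\ge\int p_X=1$, so $\mathcal J_\beta/\beta=-\log Z_\alpha\to0$ for every design. By \eqref{eq:J}, $\mathcal J_\beta/\beta$ is nonincreasing in $\beta$. Dominated convergence now gives $b_\beta\le\E_\pi[\mathcal J_\beta/\beta]\to0$.

Next, fix $\varepsilon>0$ and let $k\ge1$ be the least integer with $b_{k\varepsilon}\le\rho$. If $k=1$, then $q_\varepsilon$ is feasible and $V(q_\varepsilon)\le S+\varepsilon\rho$ by \eqref{eq:slack}. Otherwise put $\gamma:=(k-1)\varepsilon$, choose $t\in(0,1]$ with $(1-t)b_\gamma+t\,b_{\gamma+\varepsilon}=\rho$, and let $q:=(1-t)q_\gamma+t\,q_{\gamma+\varepsilon}$. Both $B$ and $V$ are convex, because $(a,b)\mapsto a\log(a/b)$ is jointly convex and $q\mapsto\mu\,q_X$ is linear. So $q$ is feasible, and \eqref{eq:slack} gives
\[
  V(q)\le S+(1-t)\gamma(\rho-b_\gamma)+t(\gamma+\varepsilon)(\rho-b_{\gamma+\varepsilon})
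  =S+t\varepsilon(\rho-b_{\gamma+\varepsilon})\le S+\varepsilon\rho.
\]
Letting $\varepsilon\to0$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:pac}}
\label{app:pac}

Fix $\xi$ and put $\Delta(\xi):=\tilde I^S_\alpha(\xi)-I^S_\alpha(\xi)$. The map $u\mapsto u^{1/\alpha}$ is convex, so Jensen's inequality conditional on each $x_i$ gives $\E\tilde Z_\alpha\ge Z_\alpha$. Both $Z_\alpha$ and $\tilde Z_\alpha$ lie in $[c_w^{1/\alpha},C_h]$, where $f$ is decreasing and $L_f$-Lipschitz. With $z_+:=\max\{z,0\}$, it follows that
\[
  \Delta\le L_f\,(Z_\alpha-\tilde Z_\alpha)_+\le L_f\,(\E\tilde Z_\alpha-\tilde Z_\alpha)_+.
\]
Hoeffding's lemma \citep{hoeffding1963} states that $\E e^{s(Y-\E Y)}\le e^{s^2C^2/8}$ for every random variable $Y\in[0,C]$ and every real $s$. Apply it with $s=-\lambda L_f/N$ to each of the $N$ independent terms averaged in $\tilde Z_\alpha$, and use $e^{z_+}\le1+e^z$. This gives
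\[
  \E e^{\lambda\Delta(\xi)}\le1+e^\kappa\le2e^\kappa,
  \qquad
  \kappa:=\frac{\lambda^2L_f^2C_h^2}{8N}.
\]
Let $A:=\E_{\pi_0}[e^{\lambda\Delta(\xi)}]$. By Tonelli's theorem and Markov's inequality, $A\le2e^\kappa/\delta$ with probability at least $1-\delta$. Since $\Delta$ is bounded and $\pi_0e^{\lambda\Delta}/A$ is a probability measure, on this event every $\pi$ satisfies
\[
  0\le\KL{\pi}{\pi_0e^{\lambda\Delta}/A}
  =\KL{\pi}{\pi_0}-\lambda\,\E_\pi[\Delta]+\log A
  \le\KL{\pi}{\pi_0}-\lambda\,\E_\pi[\Delta]+\kappa+\log\frac2\delta.
\]
Dividing by $\lambda$ and rearranging gives the claim. \qed

\end{document}
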